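# WEAK DERIVATIVES OF THE METRIC PROJECTION ALONG A NORMAL RAY

Claude

*Autonomous unpublished manuscript*

For closed convex sets in a separable infinite dimensional Hilbert space, we determine all families of maps which occur as the weak directional derivatives of the metric projection along an entire normal ray. They are the gradient families satisfying two convexity conditions, and they need not obey Steiner's law for the curvature of parallel surfaces. The points of a ray at which the weak derivative exists can form any relatively closed set, with no derivative in norm at any of them. This answers a question of D. Noll and corrects one of his results.

## 1. Introduction.

Let $C$ be a closed convex set in a real Hilbert space $H$, with metric projection $P$ and distance function $d_C$. Fix $y\in C$ and an outer unit normal $n$ of $C$ at $y$. Every point of the *normal ray*

$$x_\lambda=y+\lambda n,\qquad \lambda>0,$$

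is projected to $y$. What does the derivative of $P$ at one point of this ray say about the other points?

For derivatives in norm the answer is known. By S. Fitzpatrick and R.R. Phelps [8] in the linear case, and by D. Noll [11, Prop. 2.2] in the directional case, the derivative exists everywhere on the ray or nowhere, and its value at one point determines the others. Geometrically this is Steiner's law: when the radii of curvature $R_\lambda$ of the parallel surfaces $\{d_C=\lambda\}$ at $x_\lambda$ are finite, $R_\lambda-\lambda$ is constant.

Curvature, however, only requires a weak derivative. As J.M. Borwein and D. Noll [5] showed, second order Taylor expansions of a convex function along lines correspond to *weak* convergence of the difference quotients of its gradient. It is for such expansions that Z. Wang [15] recently obtained a dense version of Alexandrov's theorem in separable Hilbert space. Noll raised the question whether, for a projection, weak directional differentiability implies directional differentiability in norm. He stated in [11, Prop. 2.3] that it does when it holds along the whole ray.

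We show that this statement fails, and we determine what happens instead. Let $H$ be separable and infinite dimensional. Our main result, Theorem 4.1, characterizes the families which occur as weak directional derivatives along an entire ray. Each of them is realized by a set whose boundary is $C^\infty$ except at $y$. For linear derivatives with nondegenerate curvature, the answer is that

$$R_\lambda=\lambda+S_\lambda,\qquad\text{where } S_\lambda \text{ and } \lambda S_\lambda^{-1}\text{ are concave in }\lambda, \tag{1.1}$$

and there is no other restriction (Theorem 6.1). In this case Steiner's law holds exactly when $P$ is differentiable in norm on the ray.

Existence of the weak derivative does not propagate either. The set of $\lambda$ at which it exists is closed in $(0,\infty)$, and every closed set occurs, even for a $C^{1,1}$ boundary having a second order expansion at each point (Theorem 5.1). In a nonseparable space, $P$ can be weakly Gâteaux differentiable at every point outside $C$ and directionally differentiable in norm at none (Theorem 6.2).

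The closest earlier examples we know are in [11, §7]. Example 3 there is a convex function whose subdifferential is weakly but not norm differentiable at a point. Example 4 is a twice differentiable boundary point above which $P$ has no derivative in norm. Neither exhibits a weakly differentiable projection that is not differentiable in norm. The nondifferentiable projections of A. Shapiro [14] and of S.S. Akmal, N.M. Nam and J.J.P. Veerman [1] are planar, so the two notions coincide there. D. Salas [12] studies a different gap between weak and strong smoothness, for $C^k$ submanifolds.

The proof has two parts. We first show that limits of Moreau envelopes are restrictions of Moreau envelopes from a space with one more dimension. This is a nonlinear counterpart of Naimark's representation of generalized resolvents as compressions of resolvents (see [10]). We then hide the additional dimension inside $H$, in a direction which turns slowly and tends weakly to zero as one approaches $y$.

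## 2. Weak Derivatives.

Let $\Gamma_0(K)$ denote the proper lower semi-continuous convex functions on a real Hilbert space $K$. For $f\in\Gamma_0(K)$ and $\lambda>0$ put

$$e_\lambda f(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|x-z\|^2\Big\},$$

and let $J^f_\lambda x$ be the minimizer. We use the following standard facts [3, 4]. The maps $J_\lambda^f$ and $id-J_\lambda^f$ are nonexpansive. We have $z=J^f_\lambda(z+\lambda g)$ if and only if $g\in\partial f(z)$. Moreover,

$$\nabla e_\lambda f(x)=\frac{x-J_\lambda^fx}{\lambda},\qquad \frac{\partial}{\partial\lambda}e_\lambda f(x)=-\frac{\|x-J^f_\lambda x\|^2}{2\lambda^2}. \tag{2.1}$$

If $f\ge0=f(0)$, then $J_\lambda^f0=0$ and

$$\|J^f_\lambda h-J^f_\mu h\|\le\frac{|\lambda-\mu|}{\lambda}\|h\|. \tag{2.2}$$

Indeed, with $z=J_\lambda^fh$ and $g=(h-z)/\lambda$ we have $\|g\|\le\|h\|/\lambda$ and $z=J^f_\mu(h+(\mu-\lambda)g)$.

We call $P$ *weakly directionally differentiable* at $x$ if $t^{-1}(P(x+th)-Px)$ converges weakly as $t\to0^+$, for every $h$. If the limit is also linear in $h$, we call $P$ *weakly Gâteaux differentiable* at $x$. Given a normal ray, write $T=n^\perp$ and

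$$Q_{\lambda,t}h=\frac{P(x_\lambda+th)-y}{t}.$$

Let $W$ be the set of $\lambda>0$ such that $P$ is weakly directionally differentiable at $x_\lambda$. For $\lambda\in W$, let $D_\lambda h$ be the weak limit of $Q_{\lambda,t}h$. The map $D_\lambda$ is nonexpansive and positively homogeneous. Put

$$u(h,\lambda)=\frac1{2\lambda}\langle h-D_\lambda h,h\rangle . \tag{2.3}$$

As in [11], we use the second order difference quotient of the indicator function of $C$. This is the function $\Delta_t(k)=-\langle n,k\rangle/t$ if $y+tk\in C$, and $\Delta_t(k)=+\infty$ otherwise. It satisfies $\Delta_t\ge0=\Delta_t(0)$. Expanding $\|x_\lambda+th-(y+tk)\|^2$ gives

$$Q_{\lambda,t}=J_\lambda^{\Delta_t},\qquad d_C^2(x_\lambda+th)=\lambda^2+2t\lambda\langle n,h\rangle+2t^2\lambda\, e_\lambda\Delta_t(h). \tag{2.4}$$

**Proposition 2.1.** *The set $W$ is closed in $(0,\infty)$. For all $\lambda>0$, $h\in H$ and $\alpha\in\mathbb R$,*

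$$Q_{\lambda,t}(h+\alpha n)-Q_{\lambda,t}h=O(t),\qquad\langle Q_{\lambda,t}h,n\rangle=O(t). \tag{2.5}$$

*If $\lambda\in W$, then $e_\lambda\Delta_t(h)\to u(h,\lambda)$ as $t\to0^+$, and $u(\cdot,\lambda)$ has Fréchet gradient $(id-D_\lambda)/\lambda$.*

*Proof.* By (2.2), the map $\lambda\mapsto Q_{\lambda,t}h$ is locally Lipschitz, uniformly in $t$. Hence $W$ is closed. Since $Q_{\lambda,t}(h+\alpha n)=Q_{\lambda+t\alpha,t}h$, the first estimate in (2.5) follows as well. The second follows from $0\le\Delta_t(Q_{\lambda,t}h)\le\|h\|^2/(2\lambda)$.

By (2.1),

$$e_\lambda\Delta_t(h+k)-e_\lambda\Delta_t(h)=\frac1\lambda\int_0^1\langle(id-Q_{\lambda,t})(h+\xi k),k\rangle\,d\xi .$$

For $\lambda\in W$ we pass to the limit by dominated convergence. Taking $h=0$ and using homogeneity gives $e_\lambda\Delta_t(k)\to u(k,\lambda)$. The limit formula for general $h$ then gives the gradient, because $D_\lambda$ is continuous. □

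By (2.5), only directions in $T$ need to be tested, and we may regard $D_\lambda$ as a map $T\to T$. For $\lambda\in W$, formula (2.4) shows that $d_C$ has a second order expansion at $x_\lambda$ in every direction. For $h\in T$ it reads

$$d_C(x_\lambda+th)=\lambda+t^2u(h,\lambda)+o(t^2),\qquad t\to0^+. \tag{2.6}$$

Thus $2u(\cdot,\lambda)$ is the second fundamental form of the parallel surface at $x_\lambda$.

The way $D_\lambda$ varies with $\lambda$ measures the failure of norm convergence exactly.

**Proposition 2.2.** *Let $h\in T$. On the interior of $W$, the function $\lambda\mapsto\langle D_\lambda h,h\rangle$ has a locally Lipschitz derivative, and*

$$\lim_{t\to0^+}\|Q_{\lambda,t}h-D_\lambda h\|^2=\frac d{d\lambda}\langle\lambda D_\lambda h,h\rangle-\|D_\lambda h\|^2. \tag{2.7}$$

*Proof.* The function $e_\lambda\Delta_t(h)$ is convex in $\lambda$, being a partial infimum of a jointly convex function. It is concave in $1/\lambda$, being an infimum of affine functions of $1/\lambda$. Both properties pass to $u(h,\cdot)$ on any open interval in $W$. They give opposite inequalities between its left and right derivatives, so $u(h,\cdot)$ is differentiable there.

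If differentiable convex functions converge pointwise on an open interval to a differentiable function, their derivatives converge. With $a(\lambda)=\langle D_\lambda h,h\rangle$, formula (2.1) therefore gives

$$\|h-Q_{\lambda,t}h\|^2\to-2\lambda^2\partial_\lambda u(h,\lambda)=\|h\|^2-a+\lambda a'.$$

Since $\langle Q_{\lambda,t}h,h\rangle\to a$, we get $\|Q_{\lambda,t}h\|^2\to(\lambda a)'$. This proves (2.7). By (2.2), the limit $(\lambda a)'$ is locally Lipschitz. □

## 3. Dilation of Moreau Envelopes.

In this section $T$ is any real Hilbert space. For $u:T\times(0,\infty)\to\mathbb R$ define

$$\hat u(p,\mu)=\frac{\|p\|^2}{2\mu}-u\Big(\frac p\mu,\frac1\mu\Big).$$

This transformation is an involution. We call $u$ *doubly convex* if both $u$ and $\hat u$ are convex on $T\times(0,\infty)$.

For $f\in\Gamma_0(T)$, the function $u(h,\lambda)=e_\lambda f(h)$ is doubly convex. It is a partial infimum of a jointly convex function, while

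$$\hat u(p,\mu)=\sup_z\Big\{\langle p,z\rangle-\frac\mu2\|z\|^2-f(z)\Big\}$$

is a supremum of affine functions. Double convexity is preserved by finite pointwise limits, and by restricting $h$ to a closed subspace. The next result gives converses to both remarks.

**Theorem 3.1.** *Let $u:T\times(0,\infty)\to\mathbb R$ be continuous in its first variable. The following are equivalent:*

(1) *$u$ is doubly convex;*

(2) *There is $F\in\Gamma_0(T\oplus\mathbb R)$ such that $u(h,\lambda)=e_\lambda F(h,0)$ for all $h,\lambda$.*

*If $u$ is positively 2-homogeneous in $h$, then $F$ in* (2) *may be chosen positively 2-homogeneous. If $T$ is separable and infinite dimensional,* (1) *and* (2) *are also equivalent to:*

(3) *There are $f_m\in\Gamma_0(T)$ such that $e_\lambda f_m(h)\to u(h,\lambda)$ for all $h,\lambda$.*

*Proof.* We have just seen that (2) and (3) each imply (1).

Assume (1). On a set $B\times[\lambda_1,\lambda_2]$, convexity bounds $u$ from above by its values at $\lambda_1$ and $\lambda_2$. So $u$ is locally bounded above, hence continuous, and the same holds for $\hat u$. Each of them is therefore the supremum of its continuous affine minorants.

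Let $\mathcal L$ be the set of $(c,g,\sigma)\in\mathbb R\times T\times\mathbb R$ such that

$$c+\langle g,h\rangle-\frac\lambda2(\|g\|^2+\sigma)\le u(h,\lambda)\quad\text{for all }h,\lambda. \tag{3.1}$$

Write the continuous affine minorants of $\hat u$ as $\langle k,p\rangle-\frac\mu2(\|k\|^2+\rho)-b$, and let $\mathcal U$ be the set of corresponding triples $(b,k,\rho)$. Membership in $\mathcal U$ means that

$$u(h,\lambda)\le b+\frac{\|h-k\|^2+\rho}{2\lambda}\quad\text{for all }h,\lambda. \tag{3.2}$$

Thus $u$ is both the supremum of the left sides of (3.1) and the infimum of the right sides of (3.2).

Take one triple from each set, and combine (3.1) and (3.2) at $h=k+\lambda g$. This gives

$$c+\langle g,k\rangle-b\le\frac{\lambda\sigma}2+\frac\rho{2\lambda}\quad\text{for all }\lambda>0.$$

Letting $\lambda\to\infty$ and $\lambda\to0^+$ shows that $\sigma\ge0$ and $\rho\ge0$. Taking the infimum over $\lambda$ then gives

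$$c+\langle g,k\rangle-\sqrt{\sigma\rho}\le b. \tag{3.3}$$

Define

$$F(k,r)=\sup\{c+\langle g,k\rangle-\sqrt\sigma\,r:\ (c,g,\sigma)\in\mathcal L\}.$$

By (3.3), $F(k,\sqrt\rho)\le b$ for every $(b,k,\rho)\in\mathcal U$. Hence $F\in\Gamma_0(T\oplus\mathbb R)$, and $e_\lambda F(h,0)$ is at most the right side of (3.2). So $e_\lambda F(h,0)\le u(h,\lambda)$. On the other hand, the envelope of each affine function defining $F$, evaluated at $(h,0)$, is the left side of (3.1). This gives the reverse inequality and proves (2).

If $u$ is positively 2-homogeneous in $h$, then $\mathcal L$ is invariant under $(c,g,\sigma)\mapsto(a^2c,ag,a^2\sigma)$ for $a>0$. So $F$ is positively 2-homogeneous.

Finally, assume (2), and let $(e_j)_{j\ge1}$ be an orthonormal basis of $T$. Choose unitary operators $U_m:T\to T\oplus\mathbb R$ with $U_me_j=(e_j,0)$ for $j\le m$. Then $U_mh\to(h,0)$, and $f_m=F\circ U_m$ satisfies $e_\lambda f_m(h)=e_\lambda F(U_mh)\to u(h,\lambda)$. □

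## 4. The Classification.

In this section and the next, $H$ is separable and infinite dimensional, $n$ is a unit vector and $T=n^\perp$. When speaking of epigraphs, we write $(x,\alpha)$ for the point $x-\alpha n$ of $H$, where $x\in T$. The auxiliary variable of Theorem 3.1 is unrelated to this vertical coordinate.

**Definition 4.1.** A family $(D_\lambda)_{\lambda>0}$ of positively homogeneous maps $T\to T$ is *admissible* if:

(α) Each $D_\lambda$ is the Fréchet gradient of $h\mapsto\frac12\langle D_\lambda h,h\rangle$;

(β) The two functions

$$(h,\lambda)\mapsto\frac1\lambda\langle h-D_\lambda h,h\rangle,\qquad(h,\mu)\mapsto\frac1\mu\langle D_{1/\mu}h,h\rangle$$

are convex on $T\times(0,\infty)$.

With $u$ given by (2.3), the functions in (β) are $2u$ and $2\hat u$.

**Theorem 4.1.** *For a family $(D_\lambda)_{\lambda>0}$ of positively homogeneous maps $T\to T$, the following are equivalent:*

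(1) *There is a closed convex set $C\subset H$, with outer normal $n$ at some $y\in C$, such that for every $\lambda>0$ the projection $P$ has a weak directional derivative at $x_\lambda$, equal to $D_\lambda$ on $T$;*

(2) *The family is admissible;*

(3) *There is a positively 2-homogeneous $F\in\Gamma_0(T\oplus\mathbb R)$ such that $D_\lambda h$ is the $T$-component of $J^F_\lambda(h,0)$ for all $h,\lambda$;*

(4) *Statement* (1) *holds with $y=0$ and $C$ the epigraph of a convex $C^1$ function on $T$ which is $C^\infty$ on $T\setminus\{0\}$. Moreover, $P$ is $C^\infty$ near each point of $H\setminus C$ not on the ray.*

The main work is the implication (3) ⇒ (4), for which we need four lemmas. Fix a nondecreasing $C^\infty$ function $\chi$ which equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.

**Lemma 4.2.** *Let $X$ be a separable Hilbert space. There are unitary operators $U_s:T\to T\oplus X$, $s\ge0$, such that $s\mapsto U_s$ is $C^\infty$ in operator norm and $U_sh\to(h,0)$ as $s\to\infty$, for every $h\in T$.*

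*Proof.* For integers $m\geq 0$, choose unitary operators $U_m$ with $U_me_j=(e_j,0)$ for $j\le m$. The operator $U_m^*U_{m+1}$ fixes $e_1,\dots,e_m$, so it belongs to the orthogonal group of their orthogonal complement. The orthogonal group of a separable infinite dimensional real Hilbert space is connected in the norm topology [9]. It is therefore generated by operators close to the identity, which are exponentials of skew-adjoint operators.

Write $U_m^*U_{m+1}=\exp B_1\cdots\exp B_r$, with skew-adjoint $B_i$ vanishing on $e_1,\dots,e_m$. For $m\le s\le m+1$ put

$$U_s=U_m\exp(\chi(s-m)B_1)\cdots\exp(\chi(s-m)B_r).$$

This path is smooth, and $U_se_j=(e_j,0)$ whenever $j\le s$. □

A *regular path* on a Hilbert space $K$ is a family $(F_s)_{s\ge0}$ of positively 2-homogeneous real functions on $K$ with the following two properties. First, $(s,x)\mapsto F_s(x)$ is $C^\infty$ for $x\ne0$. Second, for each integer $m\ge0$ there are constants $0<a_m\le1\le M_m$ such that, for $s\le m+1$ and $\|x\|=1$, all partial derivatives in $(s,x)$ of order at most two are bounded by $M_m$, and $\nabla^2F_s(x)\ge a_m\,id$. Here $\nabla$ refers to $x$, with $s$ held fixed. Each $F_s$ is then nonnegative, convex and $C^1$.

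**Lemma 4.3.** *Let $K\neq\{0\}$ be separable and let $F\in\Gamma_0(K)$ be positively 2-homogeneous. There is a regular path such that $J_\lambda^{F_s}x\to J_\lambda^Fx$ in norm as $s\to\infty$, for all $x$ and $\lambda$.*

*Proof.* We adapt R. Schneider's smoothing of support functions [13, §3.4]. Let $(z_j,g_j)_{j\ge1}$ be dense in the graph of $\partial F$. For $m\ge1$, let $K_m\ne\{0\}$ be a finite dimensional subspace containing $z_j,g_j$ for $j\le m$, and let $\Pi_m$ be the orthogonal projection onto it. Let $\eta_m$ be a smooth even probability density on $K_m$, supported in the unit ball. Put $\phi_m=e_{1/m}F$ and

$$\gamma_m(k,r)=\int_{K_m}\phi_m(k+rw)\eta_m(w)\,dw,\qquad G_m(x)=\gamma_m\Big(\Pi_mx,\frac{\|x\|}{m^2}\Big)+\frac{\|x\|^2}{2m}.$$

The function $\gamma_m$ is convex and positively 2-homogeneous on $K_m\times\mathbb R$. It is even in $r$, hence nondecreasing for $r\ge0$, and it is $C^\infty$ for $r>0$. So the first term of $G_m$ is convex, and away from $0$ the function $G_m$ is $C^\infty$ with $\nabla^2G_m\ge m^{-1}id$. Its derivatives are bounded on the unit sphere, since there the argument of $\gamma_m$ stays in a compact subset of $K_m\times(0,\infty)$. Therefore

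$$F_s=(1-\chi(s-m+1))\,G_m+\chi(s-m+1)\,G_{m+1},\qquad m-1\le s\le m,$$

is a regular path.

Fix $j$ and put $v_s=z_j+g_j/s$. We claim that $\nabla F_s(v_s)\to g_j$. This is trivial if $z_j=g_j=0$. Otherwise $v_s\ne0$ for large $s$. Let $\nu$ be either of the two indices occurring in $F_s$. For large $s$ we have $v_s\in K_\nu$ and $v_s=z_j+g_j/\nu+O(s^{-2})$. The map $\nabla\phi_\nu$ is $\nu$-Lipschitz and equals $g_j$ at $z_j+g_j/\nu$. Hence

$$\nabla\phi_\nu(v_s+\nu^{-2}\|v_s\|w)=g_j+O(1/s),$$

uniformly for $\|w\|\le1$. Differentiating under the integral gives $\nabla G_\nu(v_s)=g_j+O(1/s)$, which proves the claim.

Since $v_s=J_\lambda^{F_s}(v_s+\lambda\nabla F_s(v_s))$, we obtain

$$J_\lambda^{F_s}(z_j+\lambda g_j)\to z_j=J^F_\lambda(z_j+\lambda g_j).$$

The points $z_j+\lambda g_j$ are dense in $K$, because $(z,g)\mapsto z+\lambda g$ maps the graph of $\partial F$ continuously onto $K$. Nonexpansiveness finishes the proof. □

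We next build a single convex function which runs through a given path as the scale decreases. Write $f_t(x)=t^{-2}f(tx)$, so that $J_\lambda^f(th)=tJ_\lambda^{f_t}h$.

**Lemma 4.4.** *Let $(F_s)$ be a regular path on $T$. There is a continuous function $s:(0,\infty)\to[0,\infty)$, with $s(t)\to\infty$ as $t\to0^+$, such that*

$$f(x)=F_{s(\|x\|)}(x),\qquad f(0)=0,$$

*is nonnegative, convex and $C^1$, is $C^\infty$ away from $0$, and satisfies*

$$\|J_\lambda^{f_t}h-J_\lambda^{F_{s(t)}}h\|\to0\quad(t\to0^+)\qquad\text{for all }h,\lambda. \tag{4.1}$$

*If $\frac12 id\le\nabla^2F_s\le\frac72 id$ away from $0$ for all $s$, we can arrange that $\frac14 id\le\nabla^2f\le4\,id$ away from $0$.*

*Proof.* For numbers $\ell_m\ge1$ to be chosen, put $\tau_0=0$, $\tau_{m+1}=\tau_m+\ell_m$, and

$$\sigma(\tau)=\sum_{m\ge0}\chi\Big(\frac{\tau-\tau_m}{\ell_m}\Big),\qquad s(t)=\sigma(-\log t).$$

Then $f$ is smooth away from $0$, and $f=F_0$ for $\|x\|\ge1$.

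Consider the shell $\tau_m\le-\log\|x\|\le\tau_{m+1}$. There the function $b(x)=s(\|x\|)$ takes values in $[m,m+1]$, and

$$\|\nabla b(x)\|\le\frac c{\ell_m\|x\|},\qquad\|\nabla^2b(x)\|\le\frac c{\ell_m\|x\|^2},$$

where $c$ depends only on $\chi$. By homogeneity, for $s\le m+1$ the quantities $|\partial_sF_s(x)|$ and $|\partial_s^2F_s(x)|$ are at most $M_m\|x\|^2$, and $\|\partial_s\nabla F_s(x)\|\le M_m\|x\|$. Enlarge $c$ and put $\varepsilon_m=cM_m/\ell_m$. On the shell, the chain rule gives

$$\|\nabla f(x)-(\nabla F_{b(x)})(x)\|\le\varepsilon_m\|x\|,\qquad\|\nabla^2f(x)-(\nabla^2F_{b(x)})(x)\|\le\varepsilon_m. \tag{4.2}$$

Likewise,

$$\Big\|\frac d{d\tau}\nabla F_{\sigma(\tau)}(z)\Big\|\le\varepsilon_m\|z\|\qquad(\tau_m\le\tau\le\tau_{m+1}). \tag{4.3}$$

Choose $\ell_m\ge M_{m+1}$ so large that $\varepsilon_m\le a_m/(m+2)$.

By (4.2), $\nabla^2f\ge0$ away from $0$. The last assertion of the lemma follows on taking $a_m=\frac12$. On the shell with index $m\ge1$ we have $M_m\le\tau_m\le\log(1/\|x\|)$. Hence

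$$0\le f(x)\le\|x\|^2\log(1/\|x\|),\qquad\|\nabla f(x)\|\le2\|x\|\log(1/\|x\|).$$

So $f$ is $C^1$ on all of $T$, and it is convex.

Fix $R\ge1$. If $tR\le e^{-\tau_m}$ and $0<\|z\|\le R$, then (4.2) at $x=tz$, together with (4.3), gives

$$\|\nabla f_t(z)-\nabla F_{s(t)}(z)\|\le\frac{\|z\|\,(1+|\log\|z\||)}{m+2}.$$

The left side therefore tends to $0$ uniformly on bounded sets. Now let $z=J_\lambda^{F_{s(t)}}h$. Then $\|z\|\le\|h\|$ and $h=z+\lambda\nabla F_{s(t)}(z)$. Since $z=J^{f_t}_\lambda(z+\lambda\nabla f_t(z))$, we get

$$\|J_\lambda^{f_t}h-z\|\le\lambda\|\nabla f_t(z)-\nabla F_{s(t)}(z)\|\to0.\qquad\square$$

**Lemma 4.5.** *Let $f\ge0=f(0)$ be convex and $C^1$ on $T$, and let $C=\operatorname{epi}f$, $y=0$. Then*

$$Q_{\lambda,t}h=J_\lambda^{f_t}h+O(t)\qquad(h\in T,\ \lambda>0).$$

*If $f$ is $C^\infty$ away from $0$, then $P$ is $C^\infty$ near each point of $H\setminus C$ not on the ray.*

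*Proof.* For $(x,\alpha)\notin C$ we have $P(x,\alpha)=(w,f(w))$, where $(w,\Lambda)$ is the unique solution with $\Lambda>0$ of

$$x=w+\Lambda\nabla f(w),\qquad\alpha=f(w)-\Lambda. \tag{4.4}$$

In particular $w=J^f_\Lambda x$. At $(x,\alpha)=(th,-\lambda)$ we have $\Lambda=\lambda+f(w)$ and

$$0\le f(w)\le e_\Lambda f(th)\le t^2\|h\|^2/(2\lambda).$$

Since $w/t=J_\Lambda^{f_t}h$, the first assertion follows from (2.2).

Off the ray, (4.4) forces $w\ne0$. The derivative of the right sides of (4.4) with respect to $(w,\Lambda)$ is invertible there, since eliminating the scalar variable leaves the operator

$$id+\Lambda\nabla^2f(w)+\nabla f(w)\otimes\nabla f(w)\ge id .$$

The inverse function theorem gives the second assertion. □

We combine these lemmas as follows. Let $(F_s)$ be a regular path on $T\oplus X$, with $X$ separable, and take $U_s$ from Lemma 4.2. Then $(F_s\circ U_s)$ is a regular path on $T$ with the same bounds on $\nabla^2$, and

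$$J_\lambda^{F_s\circ U_s}=U_s^*J_\lambda^{F_s}U_s .$$

Apply Lemma 4.4 to this path, and call the resulting $f$ and $C=\operatorname{epi}f$ *associated* with $(F_s)$. By Lemma 4.5, (4.1) and $U_sh\to(h,0)$, we have $Q_{\lambda,t}h=U_{s(t)}^*J_\lambda^{F_{s(t)}}(h,0)+o(1)$ in norm. Consequently, for $h,k\in T$,

$$\begin{aligned}\langle Q_{\lambda,t}h,k\rangle&=\langle J_\lambda^{F_{s(t)}}(h,0),(k,0)\rangle+o(1),\\ \|Q_{\lambda,t}h\|&=\|J_\lambda^{F_{s(t)}}(h,0)\|+o(1).\end{aligned} \tag{4.5}$$

*Proof of Theorem* 4.1. Assume (1). Proposition 2.1 gives (α). It also shows that on $T\times(0,\infty)$ the function $u$ is the pointwise limit of the doubly convex functions $e_\lambda\Delta_t(h)$. This gives (β), so (2) holds.

Assume (2). Theorem 3.1 provides a positively 2-homogeneous $F$ with $u(h,\lambda)=e_\lambda F(h,0)$. Taking gradients in $h$ and using (α) and (2.1), we obtain (3).

Assume (3). Take the regular path of Lemma 4.3 on $T\oplus\mathbb R$, and let $C$ be the associated set. By (4.5),

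$$\langle Q_{\lambda,t}h,k\rangle\to\langle J_\lambda^F(h,0),(k,0)\rangle=\langle D_\lambda h,k\rangle\qquad(h,k\in T).$$

The normal direction is covered by (2.5), and the smoothness assertions by Lemmas 4.4 and 4.5. This proves (4), which contains (1). □

## 5. Sets of Differentiability.

By Proposition 2.1, the set $W$ is closed in $(0,\infty)$. There is no further restriction, even for very regular boundaries.

**Theorem 5.1.** *Let $H$ be separable and infinite dimensional, and let $E$ be any relatively closed subset of $(0,\infty)$. There is a convex function $f\ge0=f(0)$ on $T$ such that, for $C=\operatorname{epi}f$ and $y=0$:*

(1) *$f$ is $C^{1,1}$ on $T$, and away from $0$ it is $C^\infty$ with $\frac14id\le\nabla^2f\le4\,id$;*

(2) *$f(th)=t^2\|h\|^2+o(t^2)$ for every $h\in T$;*

(3) *$W=E$, and for $\lambda\in E$ the derivative is $D_\lambda=\theta(\lambda)\,id$ on $T$, where*

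$$\theta(\lambda)=\frac{1+2\lambda}{(1+\lambda)(1+3\lambda)};$$

(4) *$P$ is not directionally differentiable in norm at any point of the ray, and it is $C^\infty$ near every other point of $H\setminus C$.*

*Proof.* On $T\oplus T$ consider the quadratic form

$$q(z)=\|z_1\|^2+\langle z_1,z_2\rangle+\|z_2\|^2 .$$

Its Hessian lies between $id$ and $3\,id$, and

$$z_\lambda(h):=J^q_\lambda(h,0)=\frac{((1+2\lambda)h,\,-\lambda h)}{(1+\lambda)(1+3\lambda)}.$$

For $h\ne0$, the ratio $\|z_2\|^2/\|z\|^2$ at $z=z_\lambda(h)$ is

$$\omega(\lambda)=\frac1{1+(2+1/\lambda)^2}.$$

It does not depend on $h$, and $\omega$ is a homeomorphism of $(0,\infty)$ onto $(0,\frac15)$. The set $Z=\{0\}\cup\omega(E)\cup[\frac15,1]$ is therefore closed. Choose a $C^\infty$ function $\zeta\ge0$ on $\mathbb R$ with zero set $Z$, and put

$$\psi(z)=\varepsilon\|z\|^2\,\zeta\big(\|z_2\|^2/\|z\|^2\big),\qquad\psi(0)=0.$$

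For small $\varepsilon>0$ we have $\|\nabla^2\psi\|\le\frac12$ away from $0$. Then

$$F_s=q+(\sin^2s)\,\psi$$

is a regular path with Hessians between $\frac12id$ and $\frac72id$. Let $f$ and $C$ be associated with it.

Lemmas 4.4 and 4.5 give (1) and the second half of (4). For $h\ne0$ and $s=s(\|th\|)$ we have $t^{-2}f(th)=F_s(U_sh)$. This tends to $\|h\|^2$, because $U_sh\to(h,0)$ and $\psi(h,0)=0$. So (2) holds.

Let $\lambda\in E$ and $h\ne0$. The nonnegative function $\psi$ vanishes at $z_\lambda(h)$, and hence so does its gradient. Thus $J_\lambda^{F_s}(h,0)=z_\lambda(h)$ for every $s$. By (4.5) and (2.5), $\lambda\in W$ and $Q_{\lambda,t}h\rightharpoonup\theta(\lambda)h$. However,

$$\|Q_{\lambda,t}h\|\to\|z_\lambda(h)\|>\theta(\lambda)\|h\|,$$

so the convergence is not in norm.

Let $\lambda\notin E$ and $h\ne0$. Now $\psi$ is positive at $z_\lambda(h)$, which is the unique minimizer defining $e_\lambda q(h,0)$. Therefore

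$$e_\lambda(q+\psi)(h,0)>e_\lambda q(h,0).$$

For positively 2-homogeneous $G\in\Gamma_0$, Euler's identity and (2.1) give $2\lambda e_\lambda G(v)=\langle v-J^G_\lambda v,v\rangle$. So $\langle J_\lambda^{F_s}(h,0),(h,0)\rangle$ takes one value when $\sin^2s=0$ and a different value when $\sin^2s=1$. The function $s(t)$ is continuous and tends to infinity. By (4.5), both values are accumulation points of $\langle Q_{\lambda,t}h,h\rangle$. Hence $\lambda\notin W$, and in particular there is no derivative in norm at $x_\lambda$. □

**Remark.** The case $E=(0,\infty)$ contradicts [11, Prop. 2.3]. By (2.4) and Proposition 2.1, it also contradicts the implication (4) ⇒ (2) of [11, Thm. 3.3]. The argument there uses Attouch's theorem, which requires the weak limits of the resolvents to be the resolvents of a single function on the same space. Theorem 4.1 shows that in general they are only compressions of resolvents. The equivalence between directional differentiability in norm and second order Mosco differentiability of the indicator function, for which see also [6, 7], is not affected.

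The case $E=\emptyset$ sharpens [11, §7, Example 4]. The boundary is $C^{1,1}$ and has a second order expansion everywhere, yet the expansion (2.6) fails at every point of the ray, in every nonzero tangential direction. Indeed, by (2.1), (2.4) and (4.5), $e_\lambda\Delta_t(h)-e_\lambda F_{s(t)}(h,0)\to0$ after integration along $[0,h]$, and the second term oscillates.

## 6. Applications.

Suppose that $D_\lambda$ is linear. Being a gradient and a limit of monotone nonexpansive maps, it is then self-adjoint with $0\le D_\lambda\le id$. We call the curvature at $x_\lambda$ *nondegenerate* if both $D_\lambda$ and $id-D_\lambda$ are invertible on $T$. By (2.6), the operator of radii of curvature is then

$$R_\lambda=\lambda(id-D_\lambda)^{-1}=\lambda+S_\lambda,$$

where $S_\lambda$ is positive and invertible. Equivalently, $D_\lambda=S_\lambda(\lambda+S_\lambda)^{-1}$. A family $A_\lambda$ of self-adjoint operators is called *concave* if $\langle A_\lambda g,g\rangle$ is concave in $\lambda$ for every $g$.

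**Theorem 6.1.** *Let $H$ be separable and infinite dimensional. Let $S_\lambda$, $\lambda>0$, be bounded positive invertible self-adjoint operators on $T$. The following are equivalent:*

(1) *Some closed convex set has a normal ray in direction $n$ with $W=(0,\infty)$, linear derivatives, and radii of curvature $R_\lambda=\lambda+S_\lambda$;*

(2) *Both $\lambda\mapsto S_\lambda$ and $\lambda\mapsto\lambda S_\lambda^{-1}$ are concave.*

*For any set as in* (1), *$P$ is directionally differentiable in norm at some, and then every, point of the ray if and only if $S_\lambda$ is constant.*

*Proof.* For positive invertible operators $A_\lambda$, the function $v(h,\lambda)=\frac12\langle A_\lambda^{-1}h,h\rangle$ is jointly convex if and only if $A_\lambda$ is concave. This follows from the formulas

$$v(h,\lambda)=\sup_g\{\langle g,h\rangle-\tfrac12\langle A_\lambda g,g\rangle\},\qquad\tfrac12\langle A_\lambda g,g\rangle=\sup_h\{\langle g,h\rangle-v(h,\lambda)\},$$

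since a supremum of convex functions is convex and a partial supremum of a jointly concave function is concave.

The family $D_\lambda=S_\lambda(\lambda+S_\lambda)^{-1}$ satisfies (α), and

$$2u(h,\lambda)=\langle(\lambda+S_\lambda)^{-1}h,h\rangle,\qquad2\hat u(h,\mu)=\langle(\mu+S_{1/\mu}^{-1})^{-1}h,h\rangle .$$

So (β) says that $S_\lambda$ is concave in $\lambda$ and $S_{1/\mu}^{-1}$ is concave in $\mu$. A function $\varphi(\mu)$ is concave on $(0,\infty)$ if and only if $\lambda\varphi(1/\lambda)$ is. The equivalence now follows from Theorem 4.1.

If $S_\lambda$ is constant, then $(\lambda D_\lambda)'=D_\lambda^2$, and (2.7) gives norm convergence at every point of the ray. Conversely, directional differentiability in norm at one point of the ray implies it at all points [11, Prop. 2.2]. The right side of (2.7) then vanishes identically. By (2.2), $D_\lambda$ is continuous in operator norm, so integration and polarization give $(\lambda D_\lambda)'=D_\lambda^2$ in operator norm. Hence

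$$\frac d{d\lambda}(\lambda D_\lambda)^{-1}=-\lambda^{-2}id.$$

Since $(\lambda D_\lambda)^{-1}=\lambda^{-1}+S_\lambda^{-1}$, the operator $S_\lambda$ is constant. □

Positive concave functions on $(0,\infty)$ are nondecreasing. In the situation of Theorem 6.1, Steiner's law therefore survives as the first of the two inequalities

$$R_\lambda+(\mu-\lambda)\ \le\ R_\mu\ \le\ \frac\mu\lambda R_\lambda\qquad(\lambda<\mu). \tag{6.1}$$

In a separable space, $P$ is Gâteaux differentiable in norm on a dense set, by N. Aronszajn's theorem [2]. Without separability, the behaviour found on one ray in Theorem 5.1 can occur on all rays at once.

**Theorem 6.2.** *Every nonseparable real Hilbert space contains a closed convex set $C$, the epigraph of a convex $C^{1,1}$ function, whose projection is weakly Gâteaux differentiable at every point outside $C$ and directionally differentiable in norm at no point outside $C$.*

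*Proof.* Take $T=\ell_2$, and take $f$ from Theorem 5.1 with $E=(0,\infty)$. Identify the given space with $\ell_2(I,T)\oplus\mathbb R$, where $I$ is uncountable. The function $\Phi(x)=\sum_{i\in I}f(x_i)$ is convex and has a 4-Lipschitz gradient. Let $C=\operatorname{epi}\Phi$.

Away from $0$, the map $J_\lambda^f$ is smooth with positive derivative. At $0$, Theorem 5.1 and Lemma 4.5 show that its difference quotients $J_\lambda^{f_t}k$ converge weakly to $\theta(\lambda)k$. By the proof of Theorem 5.1, they do not converge in norm if $k\ne0$. The map $J_\lambda^\Phi$ acts coordinatewise and has bounded difference quotients. It is therefore weakly Gâteaux differentiable everywhere, with positive derivative.

Fix $(x,\alpha)\notin C$ and a direction $(h,\beta)$. Let $(w,\Lambda)$ and $(w_t,\Lambda_t)$ solve (4.4), with $\Phi$ in place of $f$, at $(x,\alpha)$ and at $(x+th,\alpha+t\beta)$. Put

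$$v_t=\frac{w_t-w}t,\qquad\kappa_t=\frac{\Lambda_t-\Lambda}t,\qquad g=\nabla\Phi(w),\qquad g_t=\nabla\Phi(w_t).$$

The difference quotient of $P$ is $(v_t,\kappa_t+\beta)$. So $v_t$ and $\kappa_t$ are bounded, and $g_t\to g$. From (4.4) and $w_t=J^\Phi_\Lambda(w_t+\Lambda g_t)$ we get

$$v_t=\frac{J_\Lambda^\Phi(x+t(h-\kappa_tg_t))-J^\Phi_\Lambda x}t,\qquad\kappa_t=\langle g,v_t\rangle-\beta+O(t).$$

Let $B$ be the weak derivative of $J_\Lambda^\Phi$ at $x$. Along any sequence $t\to0^+$ for which $\kappa_t\to\kappa$, the first formula gives $v_t\rightharpoonup B(h-\kappa g)$. The second then gives

$$\kappa=\frac{\langle g,Bh\rangle-\beta}{1+\langle g,Bg\rangle}.$$

The limit is thus independent of the sequence and linear in $(h,\beta)$. So $P$ is weakly Gâteaux differentiable at $(x,\alpha)$.

Since $I$ is uncountable, some coordinate $x_i$ is zero. Choose $h$ with $h_i\ne0$. By (2.2), the $i$-th coordinate of $v_t$ is

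$$J_{\Lambda_t}^{f_t}h_i=J_\Lambda^{f_t}h_i+O(t),$$

which does not converge in norm. □

## 7. Examples.

In the following examples $T=\ell_2$.

**Example 1.** For $0\le a\le1$, the operators $S_\lambda=\lambda^a\,id$ satisfy condition (2) of Theorem 6.1. So there is a convex set whose parallel surfaces are umbilic along a ray, with radius of curvature $\lambda+\lambda^a$. The cases $a=0$ and $a=1$ give equality on the two sides of (6.1). For $a=1$ the radius grows twice as fast as the distance, and $D_\lambda=\frac12id$ along the entire ray. By (2.7), $\|Q_{\lambda,t}h-\frac12h\|\to\frac12\|h\|$.

**Example 2.** Let $\varphi$ be any $C^{1,1}$ function with compact support in $(0,\infty)$, and put $S(\lambda)=\sqrt\lambda+\varepsilon\varphi(\lambda)$. For small $\varepsilon>0$, both $S$ and $\lambda/S$ are positive and locally $C^{1,1}$, with negative second derivatives almost everywhere. Hence

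$$D_\lambda=\frac{S(\lambda)}{\lambda+S(\lambda)}\,id$$

occurs along a ray. It is twice differentiable in $\lambda$ only where $\varphi$ is, so the regularity in Proposition 2.2 is optimal. Also, the derivatives on one interval of the ray do not determine those elsewhere.

Compressions of the resolvents of a positive self-adjoint operator are analytic in $\lambda$. For $\varphi\ne0$ the present family is not analytic. So although it consists of scalar operators, it has no such linear dilation, and nonquadratic functions $F$ are needed in Theorem 4.1 even for linear derivatives.

**Example 3.** Let $D_\lambda h=\frac12h^+$ for every $\lambda$, where $h^+$ is the coordinatewise positive part. This is the gradient of $\frac14\|h^+\|^2$. The functions in (β) are the perspectives of the convex functions $\|h\|^2-\frac12\|h^+\|^2$ and $\frac12\|h^+\|^2$, so the family is admissible. For any set realizing it, (2.7) gives

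$$\|Q_{\lambda,t}h-\tfrac12h^+\|\to\tfrac12\|h^+\|.$$

At each point of the ray, the tangential directions in which $P$ is differentiable in norm are therefore exactly those of the negative cone.
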